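# The Resolution Limit of Tree Reconstruction When Site Variation Follows a Reversible Hidden Markov Chain

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If the sites of an alignment draw their rates independently from an unknown distribution, different trees can generate identically distributed data. We determine how much of this obstruction survives when neighboring sites are correlated. Each site evolves on a common binary tree under its own general Markov process. That process is drawn from a distribution that depends on the state of a hidden, stationary, reversible Markov chain running along the sequence. The chain and its state space are arbitrary, except that every function of the state has correlation at least $\varepsilon\in(0,1)$ between adjacent sites. Let $\sigma^2$ bound the variation between sites that remains when the state is given. For a fixed number of taxa, and divergences bounded away from saturation, the shortest interior edges that $k$ sites can resolve have, in the worst case, length of order
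$$\max\{\sigma^2,\ k^{-\kappa+o(1)}\},\qquad \kappa=\tfrac2\pi\arctan\sqrt\varepsilon .$$
This is attained without knowing the chain or any distribution of rates. It cannot be improved even if only the rate varies and the rate matrix is known, both for the Cavender–Farris model and for almost every time-reversible model. For time-reversible rate models we also prove an exact result. If positive rates follow a reversible chain with an injective transition operator, then no other tree fits the data under any reversible hidden chain of rates.

## INTRODUCTION

Any claim that a method recovers an evolutionary tree rests on a model, and a weak point of most models is their account of the differences between sites. Sites differ in speed, in composition, and in the lineages in which they are free to change. Little is known in advance about how these differences are distributed, so one would like to assume nothing about it.

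Steel, Székely and Hendy (1994) showed that this is not possible in general. In the two-state Cavender–Farris model, with rates drawn independently from an unknown distribution, all trees on a set of taxa can be given edge lengths and rate distributions that produce the same data. They asked where the boundary lies between models that retain the tree and models that lose it. They also suggested that the causes of heterogeneity might supply the missing restrictions. Related obstructions were later found for other mixtures (Matsen and Steel, 2007; Štefankovič and Vigoda, 2007).

Positive results have mainly followed two routes. The first restricts the distribution: to a gamma distribution (Allman *et al.*, 2008), to a gamma distribution with invariable sites (Chai and Housworth, 2011), or to a bounded number of generic classes (Rhodes and Sullivant, 2012). The second enlarges the tree. Mossel and Roch (2013) allow a nonparametric rate distribution with limited mass near zero, provided that edge lengths lie between fixed positive bounds and the number of taxa is sufficiently large.

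All of this work treats sites as independent. In real sequences fast and slow sites tend to cluster, and this is commonly modeled by a Markov chain of rate categories (Yang, 1995; Felsenstein and Churchill, 1996). With finitely many distinct categories and an ergodic transition matrix of full rank, identifiability follows from the theory of hidden Markov models (Alexandrovich *et al.*, 2016; see also Allman *et al.*, 2009). Those results do not cover a continuum of rates, and they give no bound on sequence length that is uniform in the number of categories. The general state spaces of Gassiat *et al.* (2020) require a signal observed with additive noise.

Here we take dependence as a third route. Any number $n\ge4$ of taxa is allowed. Every transition matrix on the tree may vary from site to site, under the control of a reversible hidden chain with an arbitrary state space. Two numbers describe the dependence: a lower bound $\varepsilon$ on correlations between adjacent hidden states, and an upper bound $\sigma^2$ on the variance that the state leaves unexplained. Put
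$$\kappa(\varepsilon)=\frac2\pi\arctan\sqrt\varepsilon,\qquad \gamma(\varepsilon)=\frac1{2\kappa(\varepsilon)} .$$

In Theorem 3 we find the boundary for this class, for fixed $n$ and away from saturation. Interior edges shorter than a constant times $\sigma^2$ can be hidden completely. Edges of length $f$, above a larger constant times $\sigma^2$, can always be recovered. For them, $f^{-1/\kappa+o(1)}$ sites are sufficient and, in the worst case, necessary. As $\varepsilon\to1$ the exponent $1/\kappa$ tends to its classical value $2$ (Steel and Székely, 2002). At $\varepsilon=1/3$ it equals $3$, and it diverges as $\varepsilon\to0$. The upper bound allows all parameters to vary across sites, while the lower bound varies only the rate. So the additional freedom does not change the exponent.

Two other results accompany this one. Theorem 2 extends the obstruction of Steel *et al.* (1994) to almost every time-reversible rate matrix, in the quantitative form that our lower bound needs. Theorem 4 concerns models in which only the rate varies. It shows that suitable dependence in the *true* process excludes every other tree, even if the competing explanation uses independent rates or any other reversible hidden chain.

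The exponent comes from an extrapolation problem. The tree is revealed by products of pattern probabilities at one site, but we can observe such products only across distinct sites. For a reversible chain, correlations at lag $j$ are combinations of the powers $z^j$, so we must approximate $z^0$ by positive powers of $z$. The following result, proved in the Appendix, gives the cost of doing so. We write $\|q\|$ for the sum of the absolute values of the coefficients of a polynomial $q$.

**Theorem 1** *Let $0<\varepsilon<1$.*

*(1) If $\beta>\gamma(\varepsilon)$, there are a constant $C$ and real polynomials $q_l$, $l\ge1$, of degree at most $Cl$, such that*
$$q_l(0)=0,\qquad |1-q_l|\le Ce^{-l}\ \text{ on }[\varepsilon,1],\qquad \|q_l\|\le Ce^{(\beta-1)l}.$$

*(2) If $1<\beta<\gamma(\varepsilon)$, there is $\rho\in(\varepsilon,1)$ with the following property. For every sufficiently large $A$ there are finitely many points $z_j\in[\varepsilon,\rho]$ and nonzero reals $c_j$ such that*
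$$\sum_jc_j=1,\qquad \sum_j|c_j|\le A,\qquad \Big|\sum_jc_jz_j^N\Big|\le A^{1-\beta}\rho^N\quad\text{for all }N\ge1 .$$

The analytic ideas here have a long history. The number $2\kappa$ is the harmonic measure of the circle in a radially slit disc, as in Beurling's projection theorem (see Ahlfors, 1973). The combination of duality with the three-lines theorem follows work on population recovery (Moitra and Saks, 2013; Polyanskiy *et al.*, 2017). Extrapolation to lag zero is familiar in geostatistics, where $\sigma^2$ would be called a nugget (Matheron, 1963), and Berg and Song (2023) use the spectral form of reversible autocovariances for estimation. The main task below is to turn Theorem 1(2) into rate processes, one for each tree, under which *entire alignments* have almost the same distribution.

## EVOLUTION OF SITES

Let $T$ be an unrooted tree with leaves $1,\dots,n$, where $n\ge4$, and with no vertex of degree two. It is *binary* if all its interior vertices have degree three. There are $r\ge2$ colors. A *mechanism* on $T$ consists of a root vertex, a positive distribution of colors at the root, and a nonsingular transition matrix on each edge. Colors evolve away from the root in the usual Markov fashion. The resulting distribution of the leaf coloration $\chi$ is the *spectrum* of the mechanism.

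For vertices $x,y$, let $F_{xy}$ be the $r\times r$ matrix giving the joint distribution of their colors. The paralinear length
$$\ell(x,y)=-\ln\frac{|\det F_{xy}|}{\sqrt{\det F_{xx}\det F_{yy}}}$$
is nonnegative and additive along paths (Lake, 1994; Steel, 1994). For $0<f,g\le1$, call a mechanism *$(f,g)$-regular* if every interior edge has paralinear length at least $f$, and $|\det F_{xy}|\ge g$ for all leaves $x,y$. The second condition excludes saturation.

For any four leaves, here called $1,2,3,4$, put $\Phi_{12|34}=(\det F_{12}\det F_{34})^2$. Suppose that $T$ separates $1,2$ from $3,4$ by a path of paralinear length $\ell$. Additivity gives $\Phi_{13|24}=\Phi_{14|23}=e^{-4\ell}\Phi_{12|34}$. Hence, for an $(f,g)$-regular mechanism,
$$\Phi_{12|34}-\Phi_{13|24}=\Phi_{12|34}-\Phi_{14|23}\ge g^4(1-e^{-4f})\ge g^4f/2. \tag{1}$$

We also need the special mechanisms in which only a rate varies. Let $Q$ be an irreducible time-reversible rate matrix with stationary distribution $\boldsymbol\pi=(\pi_1,\dots,\pi_r)$. Give the edges lengths $t_e>0$, with path distances $d_{xy}$. At rate $\mu$, the root has distribution $\boldsymbol\pi$ and edge $e$ has transition matrix $\exp(\mu t_eQ)$. Denote the spectrum by $p_T(\mu)$. Edge $e$ has paralinear length $\mu t_e|\operatorname{tr}Q|$, and
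$$|\det F_{xy}|=\pi_1\cdots\pi_r\exp(-\mu d_{xy}|\operatorname{tr}Q|).$$

Let $\varphi_0=1,\varphi_1,\dots,\varphi_{r-1}$ be orthonormal eigenfunctions of $Q$ in $L^2(\boldsymbol\pi)$, with eigenvalues $-\lambda_j$. For $J=(j_1,\dots,j_n)$, the *$J$-moment* of a spectrum is the expectation of $\prod_x\varphi_{j_x}(\chi(x))$. These moments are linear coordinates for spectra. On the star tree with pendant lengths $t_1,\dots,t_n$, the $J$-moment at rate $\mu$ is
$$\omega_Je^{-\mu\Lambda_J},\qquad\text{where }\ \omega_J=\sum_{c=1}^r\pi_c\prod_x\varphi_{j_x}(c),\quad \Lambda_J=\sum_x\lambda_{j_x}t_x .$$
Call $Q$ *star-generic* (for $n$ leaves) if its eigenvalues are simple and, whenever $\omega_J=0$, the $J$-moment vanishes on every tree with all edge lengths.

**Theorem 2** [A small change of rate distribution hides all short edges].

*(1) The Cavender–Farris matrix, the Kimura 3ST matrices with three distinct parameters, and Lebesgue-almost every time-reversible rate matrix are star-generic.*

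*(2) Let $Q$ be star-generic and $0<\mu_-<\mu_+<\infty$. There are rates $\mu_1,\dots,\mu_m\in(\mu_-,\mu_+)$, pendant lengths that may be taken arbitrarily small, and a constant $K$, with the following property. For each $\delta\in(0,1)$ there are distributions $y_1,\dots,y_m$ of colorations such that every tree $T$ with these pendant lengths, and with interior lengths $t_e\le\delta/K$, satisfies*
$$y_a=(1-\delta)\,p_T(\mu_a)+\delta\sum_{b=1}^mG_T(a,b)\,y_b\qquad(a=1,\dots,m) \tag{2}$$
*for some stochastic matrix $G_T$ with entries at most $2/m$.*

Iterating (2) gives
$$y_a=(1-\delta)\sum_{l\ge0}\delta^l\sum_bG_T^{\,l}(a,b)\,p_T(\mu_b). \tag{3}$$
Thus $y_a$ is a mixture of rates on every one of these trees, and each mixture gives weight at least $1-\delta$ to $\mu_a$.

**Proof:** (1) In the first two cases the colors form the group $\mathbb Z_2$ or $\mathbb Z_2^2$, the eigenvalues are simple, and the $\varphi_j$ are the characters. So $\omega_J=0$ exactly when $\prod_x\varphi_{j_x}$ is a nontrivial character. Every spectrum is invariant under adding one group element to all leaf colors, so the $J$-moment then vanishes.

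For general $Q$, repeated eigenvalues occur only on a null set. If $J$ has at most two nonzero entries, its moment on any tree is a multiple of $\omega_J$. It therefore suffices to show that $\omega_J\ne0$ almost everywhere when $J$ has $N\ge3$ nonzero entries.

The tuples $(\boldsymbol\pi,\varphi_1,\dots,\varphi_{r-1})$ form a real-analytic manifold with two components, exchanged by $\varphi_1\mapsto-\varphi_1$, and $\omega_J$ is analytic on it. Evaluation at color $1$ has squared norm $1/\pi_1-1$ on the functions of mean zero. So we may choose the basis with
$$\varphi_j(1)=\sqrt{(1/\pi_1-1)/(r-1)}\qquad\text{for all }j\ge1.$$
Let $\pi_1\to0$, keeping the other $\pi_c$ equal. The term $c=1$ of $\omega_J$ has order $\pi_1^{1-N/2}\to\infty$. The other terms stay bounded, because $|\varphi_j(c)|\le\pi_c^{-1/2}$. Hence $\omega_J$ is not identically zero on either component, and its zero set is null. The map $(\boldsymbol\pi,\varphi,\lambda)\mapsto Q$ is smooth between manifolds of equal dimension, so it takes null sets to null sets.

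(2) Let $m$ be the number of $J$ with $\omega_J\ne0$, and choose any $m$ distinct rates in the interval. As in Steel *et al.* (1994), we use the pendant edges to separate the exponents. Since the $\lambda_j$ are distinct, the $\Lambda_J$ are distinct for all pendant lengths outside finitely many hyperplanes. Fix such lengths.

Let $A_T$ be the $m\times m$ matrix whose row $a$ lists the $J$-moments of $p_T(\mu_a)$ with $\omega_J\neq0$. All other moments vanish. For the star, $A_*=(\omega_Je^{-\mu_a\Lambda_J})$ is invertible, because a nontrivial combination of $m$ distinct real exponentials has at most $m-1$ real zeros. With $B_T=A_TA_*^{-1}$ we have
$$p_T(\mu_a)=\sum_bB_T(a,b)\,p_*(\mu_b).$$
Comparing total masses shows that the rows of $B_T$ sum to $1$. Also $B_T$ depends smoothly on the interior lengths, and equals $I$ when they vanish. So for a suitable $K$, all entries of $I-B_T$ have absolute value at most $\delta/m$.

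Let $U$ be the matrix with all entries $1/m$, and set
$$G_T=U+(I-B_T)/\delta,\qquad y=((1-\delta)I+\delta U)\,p_*.$$
Here $y$, $p_*$ and $p_T$ are columns of $m$ distributions. The matrix $G_T$ is stochastic with entries at most $2/m$, and $y$ does not depend on $T$. Since $B_TU=U=U^2$,
$$(I-\delta G_T)\,y=B_T(I-\delta U)\,y=(1-\delta)B_T\,p_*=(1-\delta)\,p_T,$$
which is (2). ∎

## EVOLUTION OF SEQUENCES

Let $(X_i)_{i\in\mathbb Z}$ be a stationary Markov chain on a standard Borel space, with stationary distribution $\nu$ and transition operator $P$ on $L^2(\nu)$. We assume that it is reversible, so that $P$ is self-adjoint. This is reversibility along the sequence, and it says nothing about substitutions on the tree. To each state $s$ attach, measurably, a distribution $\vartheta_s$ of mechanisms on $T$. Given the chain, the sites evolve independently: site $i$ draws a mechanism from $\vartheta_{X_i}$ and then a coloration $\chi_i$ from its spectrum. Only $\chi_1,\dots,\chi_k$ are observed.

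We speak of a *rate model* if the spectra are all of the form $p_T(\mu)$, $\mu\ge0$, for one matrix $Q$ and one set of edge lengths. In that case $\vartheta_s$ is a distribution of rates. A rate model with a single hidden state is the usual model with independent rates.

Let $\mathcal C(f,g,\varepsilon,\sigma)$ be the class of models on binary trees that satisfy the following conditions.

(a) All mechanisms are $(f,g)$-regular.

(b) $\langle h,Ph\rangle\ge\varepsilon\langle h,h\rangle$ for all $h\in L^2(\nu)$. Equivalently, $h(X_0)$ and $h(X_1)$ have correlation at least $\varepsilon$ for every nonconstant $h$.

(c) For every state $s$ and all leaves $x,y$, each entry of $F_{xy}$ has variance at most $\sigma^2$ under $\vartheta_s$.

Condition (b) holds for the chain of Felsenstein and Churchill (1996), which keeps its state with probability $\varepsilon$ and otherwise redraws it from $\nu$, whatever $\nu$ may be. It also holds for any reversible chain that stays in place with probability at least $(1+\varepsilon)/2$. Condition (c) holds with $\sigma=0$ when the state determines the mechanism, as it does in the usual hidden Markov models of rates.

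**Theorem 3** *Let $0<\varepsilon<1$ and $\kappa=\kappa(\varepsilon)$.*

*(1) For each $\alpha\in(0,\kappa)$ there are a reconstruction method and constants $C_0,C_1$, depending only on $r,\varepsilon,\alpha$, with the following property. For every model in $\mathcal C(f,g,\varepsilon,\sigma)$ with $g^4f\ge C_0\sigma^2$, the method returns $T$ from $k$ sites with probability at least*
$$1-\frac{C_1n^4}{g^8f^2k^{2\alpha}} .$$

*(2) Fix $n\ge4$, a star-generic $Q$, a positive $g<\pi_1\cdots\pi_r$, and $0<\mu_-<\mu_+<\infty$. There is $c>0$ such that, in each case below, every binary tree on $n$ leaves can be given a rate model in $\mathcal C(f,g,\varepsilon,\sigma)$, with matrix $Q$ and rates in $(\mu_-,\mu_+)$, having the stated property.*

*(i) If $0<\sigma\le1/2$ and $f\le c\sigma^2$, all the trees induce the same distribution of alignments of every length.*

*(ii) Suppose that $\sigma=0$, $\alpha>\kappa$ and $0<\xi<1$. If $k$ is sufficiently large and $f\le k^{-\alpha}$, any two of the trees induce distributions of $(\chi_1,\dots,\chi_k)$ within total variation distance $\xi$. The rates themselves can be taken to form the hidden chain, with finitely many states.*

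**Remarks:** For fixed $n$ and $g<r^{-r}$, Theorem 2(1) supplies a suitable $Q$, so the two parts give the resolution limit stated in the abstract. In case (ii), every method succeeds on some tree with probability at most $\xi$ above that of a uniform guess. The number of states there may grow with $k$, and a small parametric family of chains may allow faster reconstruction. Some condition on $Q$ is needed in part (2), since linear tests recover the tree under arbitrary mixtures in Kimura's two-parameter model (Lake, 1987; Štefankovič and Vigoda, 2007).

**Proof of part (1):** Let $E_0,\dots,E_D$ be sets of colorations, and let $u_j(s)$ be the probability of $E_j$ at a site with state $s$. We first estimate the average of $u_0u_1\cdots u_D$ along the hidden path. Throughout, $C$ denotes constants depending only on $D,\varepsilon,\alpha$.

For polynomials $h_1,\dots,h_D$ without constant term, write $h_{t,j}$ for the coefficient of $z^j$ in $h_t$, and define
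$$Z_i(h_1,\dots,h_D)=\sum_{j_1,\dots,j_D\ge1}h_{1,j_1}\cdots h_{D,j_D}\ \mathbf 1\{\chi_i\in E_0,\ \chi_{i+j_1}\in E_1,\ \dots,\ \chi_{i+j_1+\dots+j_D}\in E_D\}. \tag{4}$$
Its absolute value is at most $\prod_t\|h_t\|$. Let $\mathcal F_i$ be generated by the $X_j$ with $j\le i$ and the $\chi_j$ with $j<i$. The sites in each term of (4) are distinct, so the Markov property gives
$$\mathbb E[Z_i(h_1,\dots,h_D)\mid\mathcal F_i]=\big(u_0\,h_1(P)\,u_1\,h_2(P)\cdots h_D(P)\,u_D\big)(X_i). \tag{5}$$
Here $u_0,\dots,u_{D-1}$ act as multiplication operators, each of norm at most $1$.

Choose $\beta$ with $\gamma(\varepsilon)<\beta<1/(2\alpha)$. Take $q_l$ from Theorem 1(1), and put $q_0=0$ and $\Delta_l=q_l-q_{l-1}$. By (b) and the spectral theorem, $\Delta_l(P)$ has operator norm at most $Ce^{-l}$, and $\sum_{l\ge1}\Delta_l(P)=I$. Using one accurate $q_l$ in all $D$ positions would multiply the $D$ costs. To avoid this we use the truncation of Smolyak (1963):
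$$Z_i=\sum_{l_1+\dots+l_D\le L}Z_i(\Delta_{l_1},\dots,\Delta_{l_D}),\qquad L=\Big\lceil\frac{\ln k}{2\beta}\Big\rceil .$$
This statistic uses only sites $i,\dots,i+CL$, and $|Z_i|\le CL^De^{(\beta-1)L}$. Summing the right side of (5) over *all* tuples $(\Delta_{l_1},\dots,\Delta_{l_D})$ gives $(u_0\cdots u_D)(X_i)$. Therefore
$$\big\|\,\mathbb E[Z_i\mid\mathcal F_i]-(u_0\cdots u_D)(X_i)\big\|_{L^2}\le C\!\!\sum_{l_1+\dots+l_D>L}\!\!e^{-(l_1+\dots+l_D)}\le CL^De^{-L}.$$

We may assume that $k$ is large, since otherwise the claim is vacuous for large $C_1$. Then $Z_i$ is observed for $1\le i\le k'=\lfloor k/2\rfloor$. The variables $Z_i-\mathbb E[Z_i\mid\mathcal F_i]$ are orthogonal when their indices differ by more than $CL$. So their average over these $i$ has mean square at most $CL^{2D+1}e^{2(\beta-1)L}/k$. By the choice of $L$,
$$\mathbb E\Big[\Big(\frac1{k'}\sum_{i=1}^{k'}\big(Z_i-(u_0\cdots u_D)(X_i)\big)\Big)^2\Big]\le CL^{2D+1}k^{-1/\beta}\le Ck^{-2\alpha}. \tag{6}$$
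No assumption on the mixing of the chain has been used.

Now $\Phi_{12|34}$ is a homogeneous polynomial of degree $4r$ in the entries of $F_{12}$ and $F_{34}$. Let $\bar\Phi_{12|34}(s)$ be its value at the means of these entries under $\vartheta_s$. Each mean is the probability of a set of colorations in state $s$. Applying (6) to each monomial, with $D=4r-1$, we estimate the average of $\bar\Phi_{12|34}(X_i)$ over $1\le i\le k'$ with mean square error at most $Ck^{-2\alpha}$.

Expand $\Phi_{12|34}$ about those means. The linear term has mean zero, so by (c), $\bar\Phi_{12|34}(s)$ differs from the mean of $\Phi_{12|34}$ by at most $C'\sigma^2$, where $C'$ depends only on $r$. Take $C_0=8C'$. By (1), in *every* state the true split of four leaves has a value of $\bar\Phi$ exceeding both alternatives by at least $g^4f/4$.

The method chooses, for each set of four leaves, the split with the largest estimate. It returns the binary tree with these splits, if there is one; such a tree is unique (Bandelt and Dress, 1986). It succeeds whenever all $3\binom n4$ estimation errors are less than $g^4f/8$. Chebyshev's inequality and a union bound complete the proof. ∎

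**Proof of part (2):** Apply Theorem 2(2), with pendant lengths small enough that the star has $|\det F_{xy}|>g$ at rate $\mu_+$. Give every interior edge of every binary tree the length $t=f/(\mu_-|\operatorname{tr}Q|)$, and put $\delta=Kt$. For small $f$, every rate in $(\mu_-,\mu_+)$ then gives an $(f,g)$-regular mechanism.

For (i), use one hidden state and the rate distribution (3) with $a=1$. On every tree the sites are independent with distribution $y_1$. The rate differs from $\mu_1$ with probability at most $\delta$, so the variances in (c) are at most $\delta$. This is at most $\sigma^2$ if $c$ is small.

For (ii) we may take $f=k^{-\alpha}$, so $\delta$ is a constant multiple of $k^{-\alpha}$. The construction in (i) hides the tree by changing the rates of isolated sites, which is no longer permitted. We imitate those changes by adjusting the frequencies of longer runs. The sites within a run need the same treatment, so the runs are nested. There are four steps.

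*Step 1: parameters.* Choose $\varepsilon_1\in(\varepsilon,1)$ and $\beta$ with $\max\{1,1/(2\alpha)\}<\beta<\gamma(\varepsilon_1)$. Let $\rho$ be given by Theorem 1(2) for $\varepsilon_1$ and $\beta$. Fix $\eta>0$ so small that
$$\frac{2\eta}{1-\rho}\le\frac\xi4,\qquad \varepsilon_1\frac{1-\sqrt{2\eta}}{1+\sqrt{2\eta}}\ge\varepsilon . \tag{7}$$
For large $k$ we have $\bar\eta:=\eta+\delta\le2\eta$. Take $z_j,c_j$ $(j\ge1)$ from Theorem 1(2) with $A=\eta/(8\delta)$, and set
$$w_j=\frac{|c_j|}{2\sum_i|c_i|}\quad(j\ge1),\qquad z_0=\rho,\quad c_0=0,\quad w_0=\tfrac12 .$$
For labels $a,b\in\{1,\dots,m\}$ define
$$W(a;b,j)=\eta w_j/m+\delta\,G_T(a,b)\,c_j .$$
Since $G_T(a,b)\le2/m$ and $|c_j|\le2Aw_j$, the second term is at most half of the first in absolute value. Thus $W>0$, and $\sum_{b,j}W(a;b,j)=\bar\eta$.

*Step 2: two ways to generate an alignment.* Start with an infinite row of *slots*, numbered $1,2,\dots$ and all labeled $1$. A *run of type $(b,j)$* is a row of $N\ge1$ slots labeled $b$, where $N$ has probabilities $(1-z_j)z_j^{N-1}$. Every slot, including each newly created one, is processed independently.

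In the *actual scheme*, a slot labeled $a$

- becomes a site with rate $\mu_a$, and coloration drawn from $p_T(\mu_a)$, with probability $1-\bar\eta$;
- is replaced by a run of type $(b,j)$ with probability $W(a;b,j)$.

In the *ideal scheme*, it

- becomes a site in the same way with probability $1-\bar\eta$;
- is replaced by a run of type $(b,j)$ with probability $\eta w_j/m$;
- is *relabeled*, that is, replaced by a single slot labeled $b$, with probability $\delta G_T(a,b)$.

In both schemes a slot has at most $\bar\eta/(1-\rho)\le1/2$ children on average. So each initial slot almost surely yields a finite, nonempty row of sites, and involves at most two slots on average. Reading the sites from left to right gives an alignment.

The distribution of the ideal alignment does not depend on $T$. To see this, follow a slot labeled $a$ through its consecutive relabelings. There are exactly $l$ of them with probability $(1-\delta)\delta^l$. Independently of these relabelings, the slot then becomes a site with probability $(1-\bar\eta)/(1-\delta)$, or a run of type $(b,j)$ with probability $\eta w_j/(m(1-\delta))$. In the first case its coloration has distribution $y_a$, by (3). This description does not involve $T$.

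*Step 3: the two schemes are close.* For each slot, record only its coloration if it becomes a site, and otherwise the label $b$ and number $N$ of its children. For a slot labeled $a$, the two schemes give equal probabilities to each coloration. Their probabilities for $(b,N)$ differ by $\delta G_T(a,b)e_N$, where
$$e_N=\sum_jc_j(1-z_j)z_j^{N-1}-\mathbf 1\{N=1\}.$$
Write $M_N=\sum_jc_jz_j^N$. Then $e_1=-M_1$ and $e_N=M_{N-1}-M_N$ for $N\ge2$, so $|e_N|\le2A^{1-\beta}\rho^{N-1}$. The ideal probability of $(b,N)$ is at least $\eta(1-\rho)\rho^{N-1}/(2m)$, from runs with $j=0$. Relative entropy is bounded by the chi-square divergence. Hence the actual record of one slot has relative entropy, with respect to the ideal record, at most
$$\sum_{b,N}\frac{(4\delta A^{1-\beta}\rho^{N-1}/m)^2}{\eta(1-\rho)\rho^{N-1}/(2m)}=\frac{32\,\delta^2A^{2-2\beta}}{\eta(1-\rho)^2}=O(\delta^{2\beta}).$$

The first $k$ sites are determined by the records of the first $k$ initial slots and their descendants, which number at most $2k$ on average. By the chain rule, the relative entropy of all these records is $O(k\delta^{2\beta})=O(k^{1-2\alpha\beta})=o(1)$. By Pinsker's inequality, the first $k$ sites of the two schemes are within total variation distance $o(1)$.

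*Step 4: the actual scheme is driven by a chain satisfying (b).* Let the *state* of a site be the word $s$ that lists the types of the runs containing it, outermost first. The state determines the rate. Let $W(s)$ be the product of the probabilities $W(a;b,j)$ along $s$, starting from label $1$. Let $H(s)$ be the product of the factors $1-z_j$ along $s$, and let $z_s$ be the value $z_j$ of its last type. For the empty word put $W(\emptyset)=H(\emptyset)=z_\emptyset=1$. Write $u\le s$ if $u$ is a prefix of $s$.

Run lengths are geometric, so the states of successive sites form a Markov chain. After a site in state $s$, the next unprocessed slot lies directly in the run $u\le s$ with probability $z_uH(s)/H(u)$. The first site arising from that slot has state $s'\ge u$ with probability $(1-\bar\eta)W(s')/W(u)$. Put $\tilde\nu(s)=W(s)/H(s)$. Then
$$\tilde\nu(s)P(s,s')=(1-\bar\eta)\sum_{u\le s,\ u\le s'}z_u\,\tilde\nu(u)\,\frac{W(s)}{W(u)}\,\frac{W(s')}{W(u)} . \tag{8}$$
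This is symmetric in $s$ and $s'$. The words of length $l$ have total $\tilde\nu$-mass at most $(\bar\eta/(1-\rho))^l$. So the chain is reversible, with stationary distribution $\nu$ proportional to $\tilde\nu$, and $\nu(\emptyset)\ge1-\xi/4$ by (7).

Define $(Vh)(u)=\sum_sh(s)W(s)/W(u)$, summed over the one-letter extensions $s$ of $u$. The weights $W(s)/W(u)$ sum to $\bar\eta$, and $\nu(u)W(s)/W(u)\le\nu(s)$. By Cauchy–Schwarz, $V$ has norm at most $\sqrt{\bar\eta}$ on $L^2(\nu)$. Since every $z_u\ge\varepsilon_1$, equations (8) and (7) give
$$\langle h,Ph\rangle=(1-\bar\eta)\sum_u z_u\,\nu(u)\big[((I-V)^{-1}h)(u)\big]^2\ \ge\ \frac{\varepsilon_1(1-\bar\eta)}{(1+\sqrt{\bar\eta})^2}\,\langle h,h\rangle\ \ge\ \varepsilon\langle h,h\rangle .$$
Thus the stationary chain defines a rate model in $\mathcal C(f,g,\varepsilon,0)$. Given $X_0=\emptyset$, its sites $1,2,\dots$ follow the actual scheme. So its first $k$ sites are within total variation distance $\xi/4+o(1)$ of the ideal distribution, which is common to all trees.

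Finally, restrict the chain to a large finite set of states, letting it stay in place whenever it would leave that set. This preserves reversibility. It also preserves (b), since it adds a nonnegative diagonal to a principal submatrix of $P$. Then perturb the rates so that distinct states have distinct rates. For fixed $k$, both changes can be made to alter the distribution of $k$ sites arbitrarily little. For large $k$ each tree is therefore within $\xi/2$ of the ideal distribution, which proves (ii). ∎

Theorem 3(1) compares models within one class. For rate models, exact identification needs less, and the competing model need only have a reversible hidden chain.

**Theorem 4** *Consider two rate models with reversible hidden chains, on trees $T,T'$ with $n\ge4$ leaves and positive edge lengths, and with time-reversible matrices $Q,Q'$. The trees need not be binary. Suppose that in the first model*

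*(i) $P$ is injective on $L^2(\nu)$, and*

*(ii) the point mass at some rate $\mu_0>0$ lies in the support of the distribution of $\vartheta_{X_0}$, for the weak topology.*

*If the two models induce the same distribution of alignments of every length, then $T=T'$, their edge lengths are proportional, and $Q$ is proportional to $Q'$.*

**Remarks:** Condition (ii) holds if the state determines a positive rate on some set of states of positive probability. Condition (i) follows from (b). It also holds for a stationary Gaussian autoregression of order one with nonzero correlation, and any rate distribution is the distribution of a function of its state. Condition (ii) cannot be omitted, by Theorem 2. Neither can (i), since independent rates form a reversible chain. Nor can reversibility, since independent rates are a function of the two-sided shift, whose operator is unitary.

**Proof:** Rescale so that $\mu_0=1$. Let $\mathcal K$ be the compact convex set of mixtures of the spectra $p_{T'}(\mu)$, $0\le\mu\le\infty$, where $\mu=\infty$ denotes the limit. We first show that $p_T(1)\in\mathcal K$. The argument is a form of reflection positivity (Osterwalder and Schrader, 1973).

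Let $\bar p(s)$ be the distribution of the coloration in state $s$ of the first model. Put $h_l(z)=1-(1-z^2)^l$. By (i) and the spectral theorem, the contractions $h_l(P)$ converge strongly to $I$. Use (4) with $i=0$, with $E_0$ the set of all colorations, and with $h_l$ in every position. By (5) and linearity, for every polynomial $\Psi$ we obtain statistics $R_l$ of finitely many of $\chi_1,\chi_2,\dots$ such that
$$v_l(s):=\mathbb E[R_l\mid X_0=s]\ \longrightarrow\ \Psi(\bar p(s))\quad\text{in }L^2(\nu).$$

Let $R_l^-$ be the same statistic applied to $\chi_{-1},\chi_{-2},\dots$. By reversibility and conditional independence given $X_0$,
$$\mathbb E\big[R_l^-\,\mathbf 1\{\chi_0=\chi\}\,R_l\big]=\int\bar p(s)(\chi)\,v_l(s)^2\,d\nu(s).$$
The same identity holds in the second model, with its own conditional means. So these expectations, as a vector indexed by $\chi$, form a nonnegative multiple of a point of $\mathcal K$.

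Take $\Psi(p)=(3-|p-p_T(1)|^2)^N$, using the Euclidean norm. Letting $l\to\infty$ gives
$$\int\bar p\,\Psi(\bar p)^2\,d\nu\Big/\!\int\Psi(\bar p)^2\,d\nu\ \in\ \mathcal K .$$
By (ii), $p_T(1)$ lies in the support of the distribution of $\bar p(X_0)$. So these points converge to $p_T(1)$ as $N\to\infty$. Hence $p_T(1)=\int p_{T'}(\mu)\,d\vartheta(\mu)$ for some distribution $\vartheta$ on $[0,\infty]$.

It remains to show that $\vartheta$ is a point mass. For $u>0$ put $\psi(u)=-\ln\int e^{-\mu u}\,d\vartheta(\mu)$. The one-leaf marginals show that $Q$ and $Q'$ have the same stationary distribution. The two-leaf marginals show that each eigenfunction $\varphi_j$ of $Q'$ is an eigenfunction of $\exp(d_{xy}Q)$, and hence of $Q$. With primes denoting quantities of the second model,
$$\psi(\lambda'_jd'_{xy})=\lambda_jd_{xy}\qquad(j\ge1,\ x\ne y). \tag{9}$$
Thus $\psi$ is finite and positive. It is nondecreasing, and it is concave by Hölder's inequality.

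Suppose that $\vartheta$ is not a point mass. Two strictly decreasing functions of a nonconstant random variable have positive covariance, so
$$\psi(u+v)<\psi(u)+\psi(v)\qquad(u,v>0). \tag{10}$$
Choose $j$ with $\lambda'_j$ largest. There are two cases.

Suppose first that $\varphi_j^2\equiv1$. Name four leaves so that $S=d_{12}+d_{34}$ is the least of the three such sums in $T$, and let $S'$ be the least of the three sums in $T'$. Since $\varphi_j^2\equiv1$, the moment with $\varphi_j$ at these four leaves is $e^{-\lambda_jS}$ under $p_T(1)$, and $e^{-\psi(\lambda'_jS')}$ under the mixture. By (10) and (9),
$$\lambda_jS=\psi(\lambda'_jS')\le\psi(\lambda'_jd'_{12}+\lambda'_jd'_{34})<\lambda_jS,$$
a contradiction.

Otherwise $\langle\varphi_j^2,\varphi_i\rangle\ne0$ for some $i\ge1$, and we use a three-leaf identity of Allman *et al.* (2008). Let $t_1,t_2$ be the distances in $T$ from leaves $1,2$ to the median of $1,2,3$, and define $t'_1,t'_2$ likewise. Put
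$$a=\lambda'_it'_1,\quad b=\lambda'_it'_2,\quad A=\lambda'_jd'_{23},\quad B=\lambda'_jd'_{13}.$$
Compare the moments with $\varphi_i$ at leaf $1$ and $\varphi_j$ at leaves $2,3$. Canceling $\langle\varphi_j^2,\varphi_i\rangle$ gives $\psi(A+a)=\lambda_jd_{23}+\lambda_it_1$. Similarly $\psi(B+b)=\lambda_jd_{13}+\lambda_it_2$. Now $A\ge b$ and $B\ge a$, so (9) and concavity give
$$\psi(a+b)=[\psi(A+a)-\psi(A)]+[\psi(B+b)-\psi(B)]\le2\psi(a+b)-\psi(a)-\psi(b).$$
This contradicts (10).

So $\vartheta$ is a point mass and $\psi$ is linear. By (9), the two tree metrics are proportional, and so are $Q$ and $Q'$. A tree with positive edge lengths is determined by its metric, which completes the proof. ∎

**Open problem:** Both halves of Theorem 3 use reversibility along the sequence. What is the resolution limit for nonreversible chains that satisfy (b)? It would also be useful to know the optimal dependence on $n$ when the tree grows while $f$ tends to zero.

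## APPENDIX

**Proof of Theorem 1.** For $\varepsilon'\in(0,1)$ put $\tau=2\arctan\sqrt{\varepsilon'}$, so that $\pi/(2\tau)=\gamma(\varepsilon')$. Define
$$\zeta(w)=\frac{\cos w-\cos\tau}{\cos w+\cos\tau}.$$
The cosine maps the strip $|\operatorname{Re}w|<\pi/2$ onto the right half-plane, identifying only $w$ and $-w$. Hence $\zeta$ maps this strip onto the unit disc, with the same identifications, and maps the closed strip continuously into the closed disc. Moreover $\zeta(\tau)=0$, and $\zeta$ maps the imaginary axis onto $[\varepsilon',1)$.

(1) Choose $\rho<1$ so that $\varepsilon'=\rho\varepsilon$ satisfies $\gamma(\varepsilon')\le\beta$. The function $\cosh(lw/\tau)/\cosh l$ is even in $w$. It therefore equals $H(\zeta(w))$ for a function $H$ analytic in the disc, the singularity at $\varepsilon'$ being removable. This function is real on $(-1,1)$, and
$$H(0)=1,\qquad |H|\le2e^{-l}\ \text{ on }[\varepsilon',1),\qquad |H|\le2e^{(\beta-1)l}\ \text{ on the disc}.$$
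Thus $|H(\rho z)|\le2e^{-l}$ for $z\in[\varepsilon,1]$. By Cauchy's estimate, the coefficient of $z^j$ in $H(\rho z)$ has absolute value at most $2e^{(\beta-1)l}\rho^j$. Truncating this series at degree $\lceil\beta l/\ln(1/\rho)\rceil$ changes it on $[0,1]$ by at most $2e^{-l}/(1-\rho)$. Let $q_l$ be $1$ minus the truncated series. It has all the required properties.

(2) Choose $\rho\in(\varepsilon,1)$ so that $\varepsilon'=\varepsilon/\rho$ satisfies $\gamma':=\gamma(\varepsilon')>\beta$. We work in the space of real sequences tending to zero, with the supremum norm. Put $v(x)=(1,x,x^2,\dots)$ for $0\le x<1$. Let $\mathcal B$ be the convex set of finite sums $\sum_jc_jv(x_j)$ with $x_j\in[\varepsilon',1)$ and $\sum_j|c_j|\le A/2$. By the Hahn–Banach theorem,
$$\operatorname{dist}(v(0),\mathcal B)=\sup_h\Big(h(0)-\frac A2\,b(h)\Big),\qquad b(h)=\sup_{[\varepsilon',1)}|h|.$$
Here $h$ ranges over the real power series whose coefficients have absolute sum at most $1$.

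For such $h$, the function $h\circ\zeta$ is continuous and bounded by $1$ on the strip $0\le\operatorname{Re}w\le\pi/2$, and analytic inside it. On the imaginary axis it is bounded by $b(h)$. Hadamard's three-lines theorem, applied at $w=\tau$, gives
$$|h(0)|\le b(h)^{1-1/\gamma'}.$$
If $h(0)>Ab(h)/2$, it follows that $b(h)^{1/\gamma'}<2/A$, and hence that $h(0)\le(A/2)^{1-\gamma'}$. So the distance is at most $(A/2)^{1-\gamma'}$.

Since $\gamma'>\beta$, for large $A$ some element $\sum_jc_jv(x_j)$ of $\mathcal B$ lies within $A^{1-\beta}/2\le1/2$ of $v(0)$. Its first coordinate $\sum_jc_j$ is at least $1/2$. Divide the $c_j$ by this number, discard any that are zero, and put $z_j=\rho x_j$. This gives part (2). ∎
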